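\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\neigh}{\mathcal{N}}
\newcommand{\xave}{x_{\textup{ave}}}
\newcommand{\dmax}{d_{\textup{max}}}
\newcommand{\dmin}{d_{\textup{min}}}
\newcommand{\tr}{^{\top}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Scheduling the mixing parameter of broadcast gossip averaging algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Broadcast gossip averaging is slow when its mixing parameter is small, and inaccurate when the parameter is large. This paper asks how many broadcasts are needed to reach a relative mean square error $\eps\le1/8$ from every initial condition, if the parameter, common to all nodes, may follow any deterministic schedule. On connected symmetric graphs with $N$ nodes, spectral gap $\lambda_1$ and all degrees of order $d$, we prove that the answer is, up to constant factors,
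\[
\frac{\Gamma}{\eps}+\frac1{\lambda_1}\sqrt{\frac{Nd}{\eps}}+\frac N{\lambda_1}\ln\frac1\eps .
\]
Here $\Gamma$ is the squared length of the longest heat flow trajectory starting from a unit vector, and is at most logarithmic in $d/\lambda_1$. A nondecreasing schedule attains this order, whereas constant and decreasing schedules need at least order $\frac{d}{\lambda_1\eps}\ln\frac1\eps$ broadcasts. On every fixed connected symmetric graph, regular or not, the optimal number of broadcasts is asymptotic to $\Gamma/\eps$ as $\eps\to0$.
\end{abstract}

\section{Introduction}
The Broadcast Gossip Algorithm (BGA) is one of the simplest ways for a wireless network to estimate the average of its data. A random node transmits its value, and each neighbor moves a fraction $q$ of the way toward it. No reply is sent and each node stores one number. The price of this simplicity is that the average of the states drifts, so that the network agrees on a slightly wrong value.

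Fagnani and Frasca~\cite{FF-error} bounded this drift by viewing the average as a martingale. They observed that lowering $q$ makes each error smaller but increases the number of steps, and they proposed the resulting trade-off as a subject for further study. In their model $q$ is chosen once. However, a broadcast does much more damage to a rough state than to a smooth one, and the state changes as the algorithm runs. This suggests the following question: \emph{if $q$ may change with time, what is the least number of broadcasts that achieves a prescribed accuracy, and how should $q$ change?}

\subsection{Contribution}
We consider connected symmetric graphs and deterministic schedules $(q_t)$ shared by all nodes. Let $T^*(\eps)$ be the least number of broadcasts after which, for some schedule and all initial conditions, the mean square error is at most $\eps\le1/8$ times its initial value.

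Our main result, Theorem~\ref{th:main}, bounds $T^*(\eps)$ from above and from below by a sum of three terms. The bounds match, uniformly in $N$ and $\eps$, whenever the largest and smallest degrees are comparable. The term $(N/\lambda_1)\ln(1/\eps)$ is the familiar time to reach agreement. The term $\Gamma/\eps$ is the cost of moving the state along the heat flow by random steps. The term $\lambda_1^{-1}\sqrt{Nd/\eps}$ arises because each broadcast roughens the state, and later broadcasts turn this roughness into bias. Theorem~\ref{th:constants} gives the exact leading constant when the first term dominates. It also does so when the second term dominates, on a class of graphs which includes the regular triangle-free ones.

The schedule which attains these bounds starts small and grows. By contrast, Proposition~\ref{prop:decreasing} shows that decreasing schedules improve on the best constant parameter by at most a constant factor. The difference can be polynomial in $N$: on a ring, the accuracy $\eps=N^{-3}$ takes $\Theta(N^5\ln N)$ broadcasts with the best constant parameter, and $\Theta(N^4)$ with the best schedule.

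\subsection{Related works}
The mean square analysis of the BGA with constant $q$ goes back to~\cite{FZ,AYSS}. The dependence of speed and bias on $q$ is discussed in~\cite{AYSS,FF-cayley}, and time-invariant link weights are optimized in~\cite{JXM}. The bound on the bias in~\cite{FF-error} was improved by Frasca and Hendrickx~\cite{FH}. They proved that on balanced graphs the expected bias is at most $\gamma/(N+\gamma)$ times the initial disagreement, with $\gamma=q\dmax/(1-q)$. Together with the rate estimate in~\cite{FF-cayley}, this gives
\[
T^*(\eps)=O\Big(\frac1{\lambda_1}\Big(N+\frac{\dmax}{\eps}\Big)\ln\frac1\eps\Big),
\]
which is the best earlier bound that we know. We are not aware of earlier lower bounds on the bias accumulated under arbitrary schedules.

Time-varying gains are standard in consensus with additive noise, where they decrease to zero~\cite{KM}. The noise of the BGA instead vanishes at consensus, and this leads to the opposite prescription. Other algorithms reach the exact average by transmitting a second variable~\cite{BBTTV,WR}; our lower bounds do not concern them.

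Two of our tools have precedents in other fields. Gupta, Balakrishnan and Ramdas~\cite{GBR} studied the length of gradient flows of quadratic functions, and showed that in the worst case its square is logarithmic in the condition number. The estimate of $\Gamma$ in Lemma~\ref{lem:gamma}(ii) is a variant of their bounds. Bounding a quadratic cost by a squared length divided by a duration, as we do in Proposition~\ref{prop:length}, is the idea behind thermodynamic length~\cite{SB}.

\section{Problem statement}
Throughout, $\G=(\V,\E)$ is a connected symmetric graph without loops, with $N\ge2$ nodes. Node $v$ has neighborhood $\neigh_v$ and degree $d_v$, and the extreme degrees are $\dmin$ and $\dmax$. The Laplacian, given by $(Lx)_v=\sum_{u\in\neigh_v}(x_v-x_u)$, has eigenvalues $0<\lambda_1\le\dots\le\lambda_{N-1}$. We recall that $\dmax\le\lambda_{N-1}\le\min\{N,2\dmax\}$. We also set
\[
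w_-=\min_{\{u,v\}\in\E}|\neigh_u\cup\neigh_v|,\qquad
w_+=\max_{\{u,v\}\in\E}|\neigh_u\cup\neigh_v|,
\]
so that $\dmin\le w_-$ and $\dmax\le w_+\le\min\{N,2\dmax\}$. All norms are Euclidean.

A \emph{schedule} is a deterministic sequence $q_0,q_1,\dots$ in $[0,1]$. The broadcasting nodes $v_0,v_1,\dots$ are independent and uniform on $\V$. Starting from $x(0)\in\mathbb R^{\V}$, the state evolves by
\begin{equation}\label{eq:update}
x_u(t+1)=\begin{cases}(1-q_t)x_u(t)+q_tx_{v_t}(t)&\text{if }u\in\neigh_{v_t},\\ x_u(t)&\text{otherwise.}\end{cases}
\end{equation}
Let $\xave(t)=N^{-1}\1\tr x(t)$. Following~\cite{FF-error}, the bias and the disagreement are
\[
\beta(t)=|\xave(t)-\xave(0)|^2,\qquad d(t)=N^{-1}\|x(t)-\xave(t)\1\|^2 .
\]
Their sum is $N^{-1}\|x(t)-\xave(0)\1\|^2$, the average square error of the nodes.

\begin{definition}
A schedule is \emph{$\eps$-accurate at time $T$} if $\Exp[\beta(T)+d(T)]\le\eps\,d(0)$ for every $x(0)$. We denote by $T^*(\eps)$ the least $T$ at which some schedule is $\eps$-accurate, and by $T^\downarrow(\eps)$ the least $T$ at which some nonincreasing schedule is.
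\end{definition}

The schedule may depend on $\G$ and $\eps$. Since~\eqref{eq:update} is linear and fixes the constant vectors, in the proofs we assume that $\xave(0)=0$ and $\|x(0)\|=1$. The requirement then reads $N\Exp[\beta(T)+d(T)]=\Exp\|x(T)\|^2\le\eps$.

\section{Analysis}
\subsection{Decomposing the error}
Let $\alpha_t=q_t/N$, and let $\F_t$ be generated by $v_0,\dots,v_{t-1}$. Define the matrix $L_v$ by $(L_vx)_u=x_u-x_v$ for $u\in\neigh_v$ and $(L_vx)_u=0$ otherwise, so that $x(t+1)=x(t)-q_tL_{v_t}x(t)$. The identities~\eqref{eq:known} below underlie the moment formulas of~\cite{AYSS,FF-cayley}. Identity~\eqref{eq:rough} measures the roughness of an update.

\begin{lemma}\label{lem:identities}
For every $x\in\mathbb R^\V$,
\begin{gather}
\sum_vL_vx=Lx,\qquad \1\tr L_vx=-(Lx)_v,\qquad \sum_v\|L_vx\|^2=2x\tr Lx,\label{eq:known}\\
\sum_v(L_vx)\tr L(L_vx)=\sum_{\{u,v\}\in\E}|\neigh_u\cup\neigh_v|\,(x_u-x_v)^2 .\label{eq:rough}
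\end{gather}
In particular, the sum in~\eqref{eq:rough} lies between $w_-\,x\tr Lx$ and $w_+\,x\tr Lx$.
\end{lemma}
\begin{proof}
The identities~\eqref{eq:known} follow from the definitions. In the left side of~\eqref{eq:rough}, the diagonal of $L$ contributes $\sum_{\{u,v\}\in\E}(d_u+d_v)(x_u-x_v)^2$. The other entries contribute only through triangles. A triangle whose nodes have values $a,b,c$ contributes
\begin{multline*}
-2\big[(b-a)(c-a)+(a-b)(c-b)+(a-c)(b-c)\big]\\=-(a-b)^2-(b-c)^2-(c-a)^2 .
\end{multline*}
Hence the coefficient of $(x_u-x_v)^2$ is $d_u+d_v-|\neigh_u\cap\neigh_v|$.
\end{proof}

By~\eqref{eq:known}, $\xave(t+1)-\xave(t)=\alpha_t(Lx(t))_{v_t}$. As in~\cite{FF-error}, these are martingale increments, and their orthogonality gives
\begin{equation}\label{eq:bias}
N\Exp[\beta(T)]=\sum_{t<T}\Exp\big[\alpha_t^2\|Lx(t)\|^2\big].
\end{equation}
Next, let $D_t=N\Exp[d(t)]$ and $H_t=\Exp[x(t)\tr Lx(t)]$. We have $Nd(t+1)\le\|x(t+1)-\xave(t)\1\|^2$. Expanding the square and using~\eqref{eq:known}, we get
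\begin{equation}\label{eq:disagreement}
D_{t+1}\le D_t-2\alpha_t(1-q_t)H_t,\qquad\text{where } H_t\ge\lambda_1D_t\text{ and }D_0=1 .
\end{equation}

To evaluate~\eqref{eq:bias}, write
\[
x(t+1)=(I-\alpha_tL)x(t)+\zeta_t,\qquad \zeta_t=-q_t\big(L_{v_t}-N^{-1}L\big)x(t),
\]
and note that $\Exp[\zeta_t|\F_t]=0$. For a given horizon $T$ and $\lambda\in[0,N]$, define
\[
P_{s,t}(\lambda)=\prod_{j=s}^{t-1}(1-\alpha_j\lambda),\qquad
b_s(\lambda)=\sum_{t=s}^{T-1}\alpha_t^2\lambda^2P_{s,t}(\lambda)^2 .
\]
Every factor of the product lies in $[0,1]$. We have $x(t)=P_{0,t}(L)x(0)+\sum_{s<t}P_{s+1,t}(L)\zeta_s$. When this is inserted in~\eqref{eq:bias} the cross terms vanish, and so
\begin{equation}\label{eq:decomposition}
N\Exp[\beta(T)]=x(0)\tr b_0(L)x(0)+\sum_{s<T}\Exp\big[\zeta_s\tr b_{s+1}(L)\zeta_s\big].
\end{equation}
All the terms are nonnegative. Let the schedule be $\eps$-accurate at time $T$. Taking an eigenvector as $x(0)$, and using $\|\Exp x(T)\|^2\le\Exp\|x(T)\|^2$, we obtain
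\begin{equation}\label{eq:necessary}
b_0(\lambda_i)\le\eps\quad\text{and}\quad P_{0,T}(\lambda_i)^2\le\eps\qquad(1\le i\le N-1).
\end{equation}

\subsection{The length of the heat flow}
For small gains, the expected state follows the curve $\sigma\mapsto e^{-\sigma L}x(0)$. We consider the length of this curve and its worst case,
\[
U(x)=\int_0^\infty\|Le^{-\sigma L}x\|\,d\sigma,\qquad \Gamma=\max_{\|x\|=1}U(x)^2 .
\]
The function $U$ is a seminorm which vanishes exactly on the constant vectors. We fix a maximizer $y^*$, which is necessarily orthogonal to $\1$. The constant $\Gamma$ has a dual description, from which we shall build the schedule.

\begin{definition}
A \emph{profile} is a nonincreasing integrable function $\psi:[0,\infty)\to(0,\infty)$ such that $e^{N\sigma}\psi(\sigma)$ is nondecreasing and
\begin{equation}\label{eq:profile}
\int_0^\infty\frac{\lambda_i^2e^{-2\lambda_i\sigma}}{\psi(\sigma)}\,d\sigma\le1\qquad(1\le i\le N-1).
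\end{equation}
\end{definition}

\begin{lemma}\label{lem:gamma}
\textup{(i)} The minimum of $\int_0^\infty\psi$ over all profiles is $\Gamma$.

\textup{(ii)} Let $K$ be the number of intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, which contain an eigenvalue of $L$. Then $\max\{1,K/20\}\le\Gamma\le2K$.
\end{lemma}
\begin{proof}
(i) If $\psi$ is a profile, the Cauchy--Schwarz inequality and~\eqref{eq:profile} give
\[
\Gamma\le\int_0^\infty\psi\,d\sigma\int_0^\infty\frac{\|Le^{-\sigma L}y^*\|^2}{\psi}\,d\sigma\le\int_0^\infty\psi\,d\sigma .
\]
Conversely, let $g(\sigma)=\|Le^{-\sigma L}y^*\|$. Then $g^2=\sum_j\mu_j\lambda_j^2e^{-2\lambda_j\sigma}$, where the $\mu_j$ are the squared coordinates of $y^*$ in an orthonormal eigenbasis. Fix $i$. For $h\in(0,1)$, let $g_h=\big((1-h)g^2+h\lambda_i^2e^{-2\lambda_i\sigma}\big)^{1/2}$. This function arises in the same way from another unit vector, so $\int g_h\le\sqrt\Gamma=\int g$. The quotient $(g_h-\sqrt{1-h}\,g)/h$ is nonnegative and tends to $\lambda_i^2e^{-2\lambda_i\sigma}/(2g)$ as $h\to0$. By Fatou's lemma,
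\[
\int_0^\infty\frac{\lambda_i^2e^{-2\lambda_i\sigma}}{2g}\,d\sigma\le\lim_{h\to0}\frac{1-\sqrt{1-h}}h\sqrt\Gamma=\frac{\sqrt\Gamma}2 .
\]
Hence $\psi=\sqrt\Gamma\,g$ satisfies~\eqref{eq:profile} and has integral $\Gamma$. The monotonicity conditions hold because $0<\lambda_j\le N$.

(ii) The function $\max_i\lambda_ie^{-\lambda_i\sigma}$ is a profile, since for it the integrand in~\eqref{eq:profile} is at most $\lambda_ie^{-\lambda_i\sigma}$. It is bounded by the sum of $2^{k+1}e^{-2^k\sigma}$ over the $K$ occupied intervals, so $\Gamma\le2K$. A nonconstant unit eigenvector has $U=1$, so $\Gamma\ge1$.

Finally, choose one eigenvalue $z_k2^k$, with $z_k\in[1,2)$, in each occupied interval. Let $y$ be $K^{-1/2}$ times the sum of corresponding unit eigenvectors. The integral of $\|Le^{-\sigma L}y\|$ over $[2^{-k-1},2^{-k})$ is at least $K^{-1/2}(e^{-z_k/2}-e^{-z_k})\ge0.23\,K^{-1/2}$. These ranges are disjoint, so $\Gamma\ge0.23^2K\ge K/20$.
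\end{proof}

Our first lower bound holds even for a controller which observes the whole network.

\begin{proposition}\label{prop:length}
Let each $q_t\in[0,1]$ be an arbitrary function of $x(0),v_0,\dots,v_{t-1}$. Then, for every $T$,
\begin{align*}
\Exp[\beta(T)+d(T)]&\ge\frac1{T+1}\,d(0)&&\text{for every }x(0),\\
\Exp[\beta(T)+d(T)]&\ge\frac\Gamma{T+\Gamma}\,d(0)&&\text{for }x(0)=y^*.
\end{align*}
\end{proposition}
\begin{proof}
Equation~\eqref{eq:bias} remains valid, because $\alpha_t$ is $\F_t$-measurable. As $h\downarrow0$,
\[
U(e^{-hL}x)=U(x)-\int_0^h\|Le^{-\sigma L}x\|\,d\sigma=U(x)-h\|Lx\|+o(h).
\]
Since $U$ is Lipschitz and $e^{-hL}x=x-hLx+O(h^2)$, the convex function $h\mapsto U(x-hLx)$ has right derivative $-\|Lx\|$ at zero. Therefore
\begin{equation}\label{eq:tangent}
U(x-\alpha Lx)\ge U(x)-\alpha\|Lx\|\qquad\text{for all }\alpha\ge0 .
\end{equation}
By Jensen's inequality, $\Exp[U(x(t+1))|\F_t]\ge U(x(t))-\alpha_t\|Lx(t)\|$. Summing over $t$, and using~\eqref{eq:bias} and the Cauchy--Schwarz inequality,
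\begin{align*}
U(x(0))&\le\sum_{t<T}\Exp\big[\alpha_t\|Lx(t)\|\big]+\Exp[U(x(T))]\\
&\le\sqrt{TN\Exp[\beta(T)]}+\sqrt{\Gamma N\Exp[d(T)]}
\le\sqrt{(T+\Gamma)N\Exp[\beta(T)+d(T)]}.
\end{align*}
This proves the second claim. The seminorm $\|x-N^{-1}\1\1\tr x\|$ also satisfies~\eqref{eq:tangent}, by the triangle inequality. Using it in place of $U$, with $1$ in place of $\Gamma$, proves the first claim.
\end{proof}

The first bound is the mean square error of a poll of $T+1$ initial values, sampled with replacement. No choice of the mixing parameter lets the BGA beat this poll.

\begin{corollary}\label{cor:easy}
For $\eps\in(0,1)$, we have $T^*(\eps)\ge\Gamma(\frac1\eps-1)$ and $T^*(\eps)\ge\frac N{4\lambda_1}\ln\frac1\eps$.
\end{corollary}
\begin{proof}
The first bound follows from Proposition~\ref{prop:length}. If $\lambda_1>N/2$ it implies the second, because $\Gamma\ge1$ and $\ln\frac1\eps\le\frac1\eps-1$. If $\lambda_1\le N/2$, then~\eqref{eq:necessary} gives $\eps\ge(1-\lambda_1/N)^{2T}\ge e^{-4\lambda_1T/N}$.
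\end{proof}

\subsection{The cost of roughness}
We now bound from below the sum over $s$ in~\eqref{eq:decomposition}. A schedule could try to make it small by alternating bursts of large gains with quiet periods, in which the state becomes smooth again. The next inequality limits what any such pattern can achieve.

\begin{lemma}\label{lem:sequence}
Let $a_s,\gamma_s\in[0,1]$ for $0\le s<n$, and let $S=\sum_sa_s$. Then
\[
J:=\sum_{0\le s<t<n}\gamma_s^3a_s^2a_t^2\prod_{s<j<t}(1-a_j)^2\ \ge\ \frac{\big(\sum_sa_s\gamma_s-1\big)_+^3}{2n(n+3S)} .
\]
\end{lemma}
\begin{proof}
Mark each index $s$ independently with probability $p_s=1-(1-a_s)^2\le2a_s$. Indices with $a_s=0$ are never marked, and we omit them from the sums below. The probability that $s<t$ are consecutive marks is
\[
\pi_{st}=p_sp_t\prod_{s<j<t}(1-a_j)^2 .
\]
We have $\sum_s\pi_{st}\le p_t$ and $\sum_t\pi_{st}=p_s-\ell_s$, where $\ell_s$ is the probability that $s$ is the last mark. Let $k_s=2/(2-a_s)\in[1,2]$, so that $k_sp_s=2a_s$. Since $\sum_s\ell_s\le1$,
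\[
\sum_{s<t}\pi_{st}k_s\gamma_s\ge2\sum_sa_s\gamma_s-2 .
\]
On the other hand, H\"older's inequality gives
\[
\Big(\sum_{s<t}\pi_{st}k_s\gamma_s\Big)^3\le
\Big(\sum_{s<t}\pi_{st}\gamma_s^3a_sa_t\Big)\Big(\sum_{s<t}\frac{\pi_{st}}{a_t}\Big)\Big(\sum_{s<t}\frac{\pi_{st}k_s^3}{a_s}\Big).
\]
The three factors are at most $4J$, $2n$ and $\sum_s2k_s^2$, respectively. By convexity on $[0,1]$, $2k_s^2=8/(2-a_s)^2\le2+6a_s$. Hence $8(\sum_sa_s\gamma_s-1)_+^3\le8Jn(2n+6S)$.
\end{proof}

\begin{proposition}\label{prop:rough}
Assume that $r:=\lambda_1/w_-\le1/16$. Let $\kappa\in(0,1/2]$ and $\eps\le\kappa^3$, and let a schedule be $\eps$-accurate at time $T$. Then
\[
T(T+3Q)\ge\frac{h^2\big(h(1-r)-6r\big)}2\;\frac{Nw_-}{\lambda_1^2\,\eps},
\]
where $h=\frac32(1-r)(1-\kappa)$ and $Q=\min\big\{T,\ 1+\frac{3N}{2\lambda_1}\ln\frac1\kappa\big\}$.
\end{proposition}
\begin{proof}
Let $x(0)=\phi$ be a unit eigenvector for $\lambda_1$, and let $\gamma_s=P_{0,s}(\lambda_1)^{2/3}$, so that $\Exp x(s)=\gamma_s^{3/2}\phi$. Set $\xi_v=(L_v-N^{-1}L)\phi$. Given $\F_s$, the expectation of $\zeta_s\tr b_{s+1}(L)\zeta_s$ is a positive semidefinite quadratic form in $x(s)$. By Jensen's inequality and~\eqref{eq:decomposition},
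\begin{equation}\label{eq:F}
\eps\ge N\sum_v\xi_v\tr F(L)\xi_v,\qquad\text{where }F(\lambda)=\sum_{s<T}\gamma_s^3\alpha_s^2b_{s+1}(\lambda).
\end{equation}
We shall bound $F$ from below by an affine function.

By~\eqref{eq:necessary}, $\gamma_T\le\kappa$. Let $\tau\in[1,T]$ be the first time at which $\gamma_\tau\le\kappa$. Since $\alpha_s\lambda_1\le\lambda_1/N\le r$, the mean value theorem gives
\[
\gamma_s-\gamma_{s+1}=\gamma_s\big(1-(1-\alpha_s\lambda_1)^{2/3}\big)\le\frac{2\lambda_1\alpha_s\gamma_s}{3(1-r)} .
\]
Summing, we get $\lambda_1\sum_{s<\tau}\alpha_s\gamma_s\ge h$. Moreover,
$\kappa<\gamma_{\tau-1}\le\exp\big(-\frac{2\lambda_1}{3N}\sum_{s<\tau-1}q_s\big)$, and therefore $\sum_{s<\tau}q_s\le Q$.

For $\lambda\in(0,N]$, apply Lemma~\ref{lem:sequence} with $n=\tau$ and $a_s=\alpha_s\lambda\le q_s$. Using $(z-1)_+^3\ge z^3-3z^2$ for $z\ge0$, we obtain
\[
F(\lambda)\ge\frac{(h\lambda/\lambda_1-1)_+^3}{2\lambda^2\,T(T+3Q)}\ge\frac{h^2(h\lambda-3\lambda_1)}{2\lambda_1^3\,T(T+3Q)} .
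\]
The last expression is also a lower bound at $\lambda=0$, where it is negative. Finally, the $\xi_v$ are the vectors $L_v\phi$ centered at their mean $\lambda_1\phi/N$. By Lemma~\ref{lem:identities} and $\lambda_1\le N$,
\[
\sum_v\|\xi_v\|^2\le2\lambda_1,\qquad
\sum_v\xi_v\tr L\xi_v\ge w_-\lambda_1-\frac{\lambda_1^3}N\ge(1-r)w_-\lambda_1 .
\]
Inserting these estimates in~\eqref{eq:F} proves the claim.
\end{proof}

\subsection{A nondecreasing schedule}
Fix a profile $\psi$, a number $\delta\in(0,1/4]$ and three tolerances $\eps_1,\eps_2,\eps_3\in(0,1)$. Set
\[
\eta=e^{-2\delta}\eps_1,\qquad \rho=\frac{2\lambda_1}3,\qquad
\theta=\Big(\frac{4(1-3\delta)\,\eps_2}{3e^{2\delta}N(w_++\lambda_1)}\Big)^{1/2},
\]
\[
f(\sigma)=\min\Big\{\frac\eta{\psi(\sigma)},\ \theta e^{\rho\sigma},\ \frac\delta N\Big\}.
\]
The schedule is defined by the recursion
\begin{equation}\label{eq:schedule}
\sigma_0=0,\qquad \sigma_{t+1}=\sigma_t+f(\sigma_t),\qquad q_t=Nf(\sigma_t).
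\end{equation}
It is nondecreasing and takes values in $(0,\delta]$. Each constraint in $f$ produces one term in the following bound.

\begin{proposition}\label{prop:upper}
The schedule~\eqref{eq:schedule} is $(\eps_1+\eps_2+\eps_3)$-accurate at every time
\begin{equation}\label{eq:time}
T\ge\frac{e^{3\delta}}{\eps_1}\int_0^\infty\!\psi\,d\sigma
+\frac{3\sqrt3}{4}\,\frac{e^{2\delta}}{\lambda_1}\sqrt{\frac{N(w_++\lambda_1)}{(1-3\delta)\,\eps_2}}
+\frac{e^\delta N}{\delta\lambda_1}\ln\frac1{\eps_3}.
\end{equation}
\end{proposition}
\begin{proof}
We bound in turn the disagreement and the two parts of~\eqref{eq:decomposition}. Note that $\alpha_t=f(\sigma_t)=\sigma_{t+1}-\sigma_t$.

\emph{The disagreement.} We have $2(1-q_t)\ge\frac43+\frac23(1-3\delta)$ and $\frac43H_t\ge2\rho D_t$. Thus~\eqref{eq:disagreement} gives
$D_{t+1}+\frac23(1-3\delta)\alpha_tH_t\le e^{-2\rho\alpha_t}D_t$. Multiplying by $e^{2\rho\sigma_{t+1}}$ and summing,
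\begin{equation}\label{eq:weighted}
e^{2\rho\sigma_T}D_T+\frac23(1-3\delta)\sum_{t<T}\alpha_te^{2\rho\sigma_{t+1}}H_t\le1 .
\end{equation}
The function $e^{-N\sigma}f(\sigma)$ is nonincreasing, so $f\le e^\delta\alpha_t$ on $[\sigma_t,\sigma_{t+1}]$. Let $\bar\sigma=\lambda_1^{-1}\ln(1/\eps_3)$. If we had $\sigma_T<\bar\sigma$, then
\[
T\le e^\delta\int_0^{\sigma_T}\frac{d\sigma}{f(\sigma)}<e^\delta\Big(\frac1\eta\int_0^\infty\!\psi\,d\sigma+\frac1{\rho\theta}+\frac{N\bar\sigma}\delta\Big).
\]
The last expression is the right side of~\eqref{eq:time}, which is a contradiction. Hence $\sigma_T\ge\bar\sigma$, and~\eqref{eq:weighted} gives $D_T\le\eps_3$.

\emph{The bias due to the mean state.} For $\lambda\in[\lambda_1,N]$ we have $P_{s,t}(\lambda)\le e^{-\lambda(\sigma_t-\sigma_s)}$ and $\lambda\alpha_t\le\delta$. Since $f$ is nondecreasing,
\begin{equation}\label{eq:b-integral}
b_s(\lambda)\le e^{2\delta}\int_{\sigma_s}^\infty f(\sigma)\lambda^2e^{-2\lambda(\sigma-\sigma_s)}\,d\sigma .
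\end{equation}
Using $f\le\eta/\psi$ and~\eqref{eq:profile}, we get $b_0(\lambda_i)\le\eps_1$ for all $i$. Thus $x(0)\tr b_0(L)x(0)\le\eps_1$.

\emph{The bias due to the fluctuations.} Using instead $f\le\theta e^{\rho\sigma}$ in~\eqref{eq:b-integral},
\[
b_s(\lambda)\le e^{2\delta}\theta e^{\rho\sigma_s}\frac{\lambda^2}{2\lambda-\rho}\le e^{2\delta}\theta e^{\rho\sigma_s}\Big(\frac\lambda2+\frac{\lambda_1}4\Big),
\]
because $(\frac\lambda2+\frac{\lambda_1}4)(2\lambda-\rho)=\lambda^2+\frac16\lambda_1(\lambda-\lambda_1)$. The final bound also holds at $\lambda=0$, where $b_s=0$. Centering does not increase the mean of a positive semidefinite quadratic form, so Lemma~\ref{lem:identities} gives
\[
\Exp\Big[\zeta_s\tr\Big(\frac L2+\frac{\lambda_1}4I\Big)\zeta_s\Big]\le N\alpha_s^2\,\frac{w_++\lambda_1}2\,H_s .
\]
We now use $\alpha_s\le\theta e^{\rho\sigma_{s+1}}$, and then~\eqref{eq:weighted}:
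\begin{align*}
\sum_{s<T}\Exp\big[\zeta_s\tr b_{s+1}(L)\zeta_s\big]
&\le e^{2\delta}\theta^2N\,\frac{w_++\lambda_1}2\sum_{s<T}\alpha_se^{2\rho\sigma_{s+1}}H_s\\
&\le\frac{3e^{2\delta}\theta^2N(w_++\lambda_1)}{4(1-3\delta)}=\eps_2 .
\end{align*}
Adding the three estimates proves the claim.
\end{proof}

\begin{remark}
The full spectrum is not needed to run a schedule of this kind. The function $\psi(\sigma)=\max\{\lambda e^{-\lambda\sigma}:\lambda_1\le\lambda\le\lambda_{N-1}\}$ is a profile, with integral $1+e^{-1}\ln(\lambda_{N-1}/\lambda_1)$. It equals $1/(e\sigma)$ on $[1/\lambda_{N-1},1/\lambda_1]$. In that range, and as long as the first constraint in $f$ is the active one, the rule~\eqref{eq:schedule} is the geometric growth $q_{t+1}=(1+e\eta)q_t$.
\end{remark}

\subsection{The optimal trade-off}
We now combine the bounds. Define
\[
T_1=\frac\Gamma\eps,\qquad T_2^\pm=\frac1{\lambda_1}\sqrt{\frac{Nw_\pm}\eps},\qquad T_3=\frac N{\lambda_1}\ln\frac1\eps .
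\]

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for every connected symmetric graph and every $\eps\in(0,1/8]$,
\[
\max\Big\{(1-\eps)T_1,\ \frac{T_2^-}8,\ \frac{T_3}4\Big\}\le T^*(\eps)\le C\,\big(T_1+T_2^++T_3\big).
\]
The upper bound is achieved by a nondecreasing schedule. In particular, on any family of graphs with $w_+/w_-$ bounded, and thus on any family with $\dmax/\dmin$ bounded,
\[
T^*(\eps)=\Theta\Big(\frac\Gamma\eps+\frac1{\lambda_1}\sqrt{\frac{N\dmax}\eps}+\frac N{\lambda_1}\ln\frac1\eps\Big).
\]
\end{theorem}
\begin{proof}
For the upper bound, apply Proposition~\ref{prop:upper} with the optimal profile of Lemma~\ref{lem:gamma}(i), $\delta=1/4$ and $\eps_1=\eps_2=\eps_3=\eps/3$. Note that $\lambda_1\le2\dmax\le2w_+$.

Let $T=T^*(\eps)$. By Corollary~\ref{cor:easy}, it remains to prove that $T\ge T_2^-/8$. If $r=\lambda_1/w_-\le1/16$, apply Proposition~\ref{prop:rough} with $\kappa=1/2$. Then $h\ge45/64$ and $h^2(h(1-r)-6r)\ge1/8$. Since $Q\le T$, we get $4T^2\ge(T_2^-)^2/16$, as required. If instead $r>1/16$, then $T_2^-\le4\sqrt{N/(\lambda_1\eps)}$. Corollary~\ref{cor:easy} gives $1/\eps\le2T$ and $N/\lambda_1\le4T/\ln8\le2T$, so again $T_2^-\le8T$.
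\end{proof}

When one of the first two terms dominates, the same estimates identify the leading constant.

\begin{theorem}\label{th:constants}
Consider a sequence of connected symmetric graphs and of accuracies $\eps\to0$.
\begin{itemize}
\item[\textup{(i)}] If $T_2^++T_3=o(T_1)$, then $T^*(\eps)\sim\Gamma/\eps$. In particular, $\lim_{\eps\to0}\eps\,T^*(\eps)=\Gamma$ on every fixed graph.
\item[\textup{(ii)}] If $w_+/w_-\to1$ and $T_1+T_3=o(T_2^-)$, then
\[
T^*(\eps)\sim\frac{3\sqrt3}{4\lambda_1}\sqrt{\frac{Nw_-}\eps}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Use Proposition~\ref{prop:upper} with the optimal profile, a fixed $\delta$, $\eps_1=(1-2\delta)\eps$ and $\eps_2=\eps_3=\delta\eps$. It gives $\limsup T^*/T_1\le e^{3\delta}/(1-2\delta)$, and we let $\delta\to0$. The lower bound is contained in Theorem~\ref{th:main}.

(ii) For $\eps\le1/8$ we have $T_1T_3\ge N/(\lambda_1\eps)=r\,(T_2^-)^2$. Hence $r=\lambda_1/w_-\to0$, and $w_++\lambda_1\sim w_-$. Use Proposition~\ref{prop:upper} with the optimal profile, $\eps_2=(1-2\delta)\eps$ and $\eps_1=\eps_3=\delta\eps$, and then let $\delta\to0$. This gives $\limsup T^*/T_2^-\le3\sqrt3/4$.

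Conversely, fix $\kappa$ in Proposition~\ref{prop:rough}. Since $T^*\ge T_3/4$, $N/\lambda_1\ge1$ and $\eps\to0$, we have $Q=o(T^*)$. Therefore $\liminf(T^*/T_2^-)^2\ge\frac12\big(\frac32(1-\kappa)\big)^3$, which tends to $27/16$ as $\kappa\to0$.
\end{proof}

The last result measures what is lost if the parameter is not allowed to grow.

\begin{proposition}\label{prop:decreasing}
For every connected symmetric graph and every $\eps\in(0,1/8]$,
\[
T^\downarrow(\eps)=\Theta\Big(\frac1{\lambda_1}\Big(N+\frac{\dmax}\eps\Big)\ln\frac1\eps\Big),
\]
with absolute constants. This order is achieved by a constant schedule.
\end{proposition}
\begin{proof}
The upper bound is the argument of~\cite{FH}. Take $\alpha_t=\alpha=\min\{\frac1{2N},\frac\eps{4\dmax}\}$. By~\eqref{eq:disagreement}, $\sum_t\alpha H_t\le1$ and $D_T\le e^{-\alpha\lambda_1T}$. Since $\|Lx\|^2\le2\dmax x\tr Lx$, Equation~\eqref{eq:bias} gives $N\Exp[\beta(T)]\le2\dmax\alpha\le\eps/2$. So any $T\ge(\alpha\lambda_1)^{-1}\ln(2/\eps)$ suffices.

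For the lower bound, let a nonincreasing schedule be $\eps$-accurate at time $T$, and write $\lambda=\lambda_{N-1}$. The times $t<T$ with $\alpha_t\lambda\ge4\eps$ form an initial segment $\{0,\dots,\tau-1\}$, possibly empty. By~\eqref{eq:necessary} and $1-(1-a)^2\le2a$,
\[
\eps\ge b_0(\lambda)\ge4\eps\sum_{t<\tau}\alpha_t\lambda P_{0,t}(\lambda)^2\ge2\eps\big(1-P_{0,\tau}(\lambda)^2\big).
\]
Hence $P_{0,\tau}(\lambda_1)^2\ge P_{0,\tau}(\lambda)^2\ge1/2$. Using~\eqref{eq:necessary} again,
\[
\eps\ge P_{0,T}(\lambda_1)^2\ge\tfrac12(1-4\eps\lambda_1/\lambda)^{2T}\ge\tfrac12e^{-16\eps\lambda_1T/\lambda}.
\]
Thus $T\ge\frac{\dmax}{16\lambda_1\eps}\ln\frac1{2\eps}$. The remaining term comes from Corollary~\ref{cor:easy}.
\end{proof}

\section{Examples}
We evaluate the results on some standard topologies, always with $\eps\le1/8$. Note that a $d$-regular graph without triangles has $w_-=w_+=2d$.
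\begin{itemize}
\item {\bf Expander graphs.}\\
If the degrees are bounded and $\lambda_1$ is bounded away from zero, then $\Gamma=\Theta(1)$ and $T_2^+=O(N+1/\eps)$. Hence
\[
T^*=\Theta\Big(\frac1\eps+N\ln\frac1\eps\Big),\qquad T^\downarrow=\Theta\Big(\Big(\frac1\eps+N\Big)\ln\frac1\eps\Big).
\]

\item {\bf Hypercube graphs.}\\
For $N=2^n$ the nonzero eigenvalues of $L$ are $2,4,\dots,2n$, so $K=\lfloor\log_2n\rfloor+1$. For large $N$,
\[
T^*=\Theta\Big(\frac{\ln\ln N}\eps+\sqrt{\frac{N\ln N}\eps}+N\ln\frac1\eps\Big).
\]
The accuracy $\eps=1/N$ is singled out in~\cite{FF-error} as the relevant one for estimation. It takes $\Theta(N\ln N)$ broadcasts with a schedule, and $\Theta(N\ln^2N)$ with the best constant parameter.

\item {\bf Rings and $k$-dimensional square lattices.}\\
Consider the torus with $N=n^k$ nodes, where $k$ is fixed and $n\ge4$. Its spectrum contains the numbers $4\sin^2(\pi j/n)$ for $1\le j\le n/2$. The first of them is $\lambda_1$, and consecutive ones have ratio at most $4$. Hence $\Gamma=\Theta(\ln N)$ and
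\[
T^*=\Theta\Big(\frac{\ln N}\eps+\frac{N^{1/2+2/k}}{\sqrt\eps}+N^{1+2/k}\ln\frac1\eps\Big).
\]
Each term dominates in some range. For instance, on the ring with $\eps=N^{-p}$ and $p$ fixed,
\[
T^*=\begin{cases}\Theta(N^3\ln N)&\text{if }0<p\le1,\\[2pt]
\big(\frac{3\sqrt3}{8\pi^2}+o(1)\big)N^{(5+p)/2}&\text{if }1<p<5,\\[2pt]
\Theta(N^p\ln N)&\text{if }p\ge5,\end{cases}
\]
whereas $T^\downarrow=\Theta(N^{p+2}\ln N)$ for all $p\ge1$. For $p\ge5$ the schedule saves a factor of order $N^2$.

\item {\bf Star graphs.}\\
These graphs are far from regular, but they have $w_-=w_+=N$. For $N\ge3$ the nonzero eigenvalues are $1$ and $N$. Hence $T^*=\Theta\big(\frac1\eps+\frac N{\sqrt\eps}\big)$, whereas $T^\downarrow=\Theta\big(\frac N\eps\ln\frac1\eps\big)$.

\item {\bf Complete graphs.}\\
Here the problem has an exact solution. Take $q_t=1/(T+1-t)$ for $t<T$. Each step multiplies $x(t)-\xave(t)\1$ by $1-q_t$, and moves the average by $(x_{v_t}(0)-\xave(0))/(T+1)$. Therefore $d(T)=d(0)/(T+1)^2$ and $\Exp[\beta(T)]=T\,d(0)/(T+1)^2$. Their sum meets the first bound of Proposition~\ref{prop:length} with equality, and so
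\[
T^*(\eps)=\lceil1/\eps\rceil-1 .
\]
\end{itemize}

\section{Conclusion}
On connected symmetric graphs with comparable degrees, we have determined up to constant factors how many broadcasts the BGA needs under its best deterministic schedule. The mixing parameter should grow with time. At high accuracy, doing so replaces the factor $(\dmax/\lambda_1)\ln(1/\eps)$ in front of $1/\eps$ by $\Gamma$, and no feedback rule for the common parameter can lower this constant.

Three questions are left open. On very irregular graphs, our bounds on the second term differ by a factor $\sqrt{w_+/w_-}$. The lower bound on that term is proved for deterministic schedules only, and feedback might reduce it. Finally, the schedule~\eqref{eq:schedule} requires the nodes to share the time index and some spectral information, and it would be useful to know how much of the gain can be obtained from local counters alone.

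\end{document}
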